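# Empowerment Is the Minimax Cost of Not Knowing the Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Empowerment is added to rewards in the hope that empowered agents start better and transfer better between tasks. We prove that this holds in an exact sense. Consider an agent that knows the dynamics of a finite Markov decision process (MDP) and meets an unknown sequence of tasks. In every such MDP, the empowered Bellman value of Leibfried, Pascual-Díaz and Grau-Moya equals the value of a regret game whose definition involves rewards only. The empowered Bellman equation gives an optimal strategy, and every optimal strategy must begin by behaving like the empowered policy. As a consequence, the minimax regret at second-moment budget $V$ lies between $\sqrt{VE/2}$ and $\sqrt{2VE}$ up to lower-order terms, where $E$ is cumulative one-step empowerment. For independently sampled tasks, $E$ determines the learning rate up to a doubly logarithmic factor. Classical multi-step empowerment plays the same role in the regret game with terminal rewards, but we prove that it is NP-hard to approximate.

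## 1 Introduction

Empowerment is the capacity of the channel from an agent's actions to its later states [1]. Leibfried, Pascual-Díaz and Grau-Moya [2] combined a cumulative one-step version of it with reward in a single Bellman equation. They conjectured that empowerment improves early behavior. They also asked how its weight should be scheduled and whether it helps transfer between tasks.

Behind these questions lies a more basic one: why should an agent that cares only about reward maximize a channel capacity? An upper bound on regret does not answer it, since another intrinsic reward might do better. An answer needs a converse that holds for all learning algorithms in the particular environment at hand. We prove such a converse for every finite MDP. Our contributions are:

- an exact identity between the empowered Bellman value and a minimax regret, together with uniqueness of the optimal initial behavior;
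- nearly matching upper and lower bounds for learning from sampled tasks, again in every MDP;
- a proof that multi-step empowerment admits no efficiently solvable Bellman principle, even approximately, unless P = NP.

## 2 Background

### 2.1 Reinforcement Learning

An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$ with $|\mathcal A|\ge2$, a horizon $H$, an initial state $s_0$, and transitions $P_t(s'|s,a)$ for $0\le t<H$. Policies may be randomized and history-dependent, so a mixture of policies is a policy. We write $P^\pi$ for the law of the state path $\tau=(s_0,\dots,s_H)$ under $\pi$, and $d^\pi_t$ for the law of $s_t$. Logarithms are natural unless a base is shown.

A *Markov reward* is a sum $R=\sum_tR_t(s_t,a_t,s_{t+1})$. A *task* is a return $r(\tau)$ that depends on the states visited. A task is *local* if $r(\tau)=\mathbf 1\{s_t=s\}f(s_{t+1})$ for one *site* $(t,s)$. Local tasks are Markov rewards.

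### 2.2 Empowerment

The cumulative one-step empowerment of a policy, and that of the MDP, are

$$
I(\pi)=\sum_t I(a_t;s_{t+1}\mid s_0,\dots,s_t),\qquad E=\max_\pi I(\pi).
$$

For a weight $\beta>0$, the finite-horizon form of the recursion in [2] is $V_H=0$ and

$$
V_t(s)=\max_{p}\sum_a p(a)\Big(\mathbb E_{s'\sim P_t(\cdot|s,a)}\big[R_t(s,a,s')+V_{t+1}(s')\big]+\beta\,\mathrm{KL}\big(P_t(\cdot|s,a)\,\|\,q_p\big)\Big). \tag{1}
$$

Here $p$ ranges over action distributions and $q_p=\sum_a p(a)P_t(\cdot|s,a)$. We write $\Phi(R)=V_0(s_0)$, and $\pi^R$ for a Markov policy attaining all the maxima. Discounting is included by letting the episode stop with probability $1-\gamma$ after each transition.

Each maximization in (1) is a capacity problem with input costs. We use its standard optimality condition [3, 4].

**Proposition 1 (Optimality Condition for Capacity).** *Let $P_a$, $a\in\mathcal A$, be distributions on a finite set. Suppose $p$ maximizes $\sum_a p(a)\big(c(a)+\beta\,\mathrm{KL}(P_a\|q_p)\big)$, with value $v$. Then $c(a)+\beta\,\mathrm{KL}(P_a\|q_p)\le v$ for every $a$, with equality whenever $p(a)>0$.*

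## 3 Motivation: Acting Before the Task Is Known

Suppose the dynamics are known and tasks $r_1,r_2,\dots$ arrive one at a time. In episode $k$ the agent chooses a policy $\pi_k$, earns $\mathbb E_{\pi_k}r_k$, and then sees $r_k$. A *learner* is any map from past tasks to policies. Randomized learners are covered because mixtures are policies. The regret against a policy $\pi$ is

$$
\mathrm{Reg}_n(\pi)=\sum_{k\le n}\big(\mathbb E_\pi r_k-\mathbb E_{\pi_k}r_k\big).
$$

Regret must be measured against the size of the tasks. As in second-order online learning [5], we measure size by the second moment of the return. The exact identity uses

$$
\varphi_\beta(x)=\beta(e^{x/\beta}-1)-x=\frac{x^2}{2\beta}\big(1+O(|x|/\beta)\big)\qquad(|x|\le\beta).
$$

For a Markov reward $R$, define

$$
G(R)=\inf_{\text{learner}}\ \sup_{n,\,r_1,\dots,r_n,\,\pi}\Big\{\mathbb E_\pi R+\mathrm{Reg}_n(\pi)-\sum_{k\le n}\mathbb E_{\pi_k}\varphi_\beta(r_k)\Big\}. \tag{2}
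$$

Thus $G(0)$ is the smallest constant that a second-order regret guarantee can have. More generally, $G(R)$ is the value of the game when the competing policies have already collected the reward $R$.

The tasks in (2) range over a fixed family. We require only that, for some $B>0$, this family contain all local tasks with $|r|\le B$.

## 4 Empowerment as Minimax Regret in MDPs

Our main result, which the rest of this section proves, is that the game (2) is solved by the recursion (1):

$$
G(R)=\Phi(R),\qquad\text{and in particular}\qquad G(0)=\beta E. \tag{3}
$$

The difficult direction is the lower bound, which must extract all of $E$ from an arbitrary stochastic environment using small Markov rewards. We let the empowered policy perform a random walk until its remaining randomness no longer affects the states. Each step of the walk defines a task. The tasks are unpredictable, so no learner profits from them. Together they pay the final policy exactly $\beta$ times the empowerment that the walk has used up.

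### 4.1 The Value of the Regret Game

**Theorem 1 (Empowered Values Are Minimax Values).** *In every finite MDP, for every $\beta>0$, every Markov reward $R$, and every task family as above:*

1. *Equation (3) holds.*
2. *The value is attained by choosing $\pi_k$ to maximize $\mathbb E_\pi[R+r_1+\dots+r_{k-1}]+\beta I(\pi)$. For Markov tasks this is one backward pass of (1).*
3. *Every learner attaining the value starts with a policy under which each pair $(s_t,s_{t+1})$ has the same law as under $\pi^R$.*

**Proof.** We use the three propositions below. Proposition 2 gives $\Phi(0)=\beta E$.

*Upper bound.* Sum Proposition 3 over the episodes and use $I\ge0$. For the stated learner and every $\pi$,

$$
\mathbb E_\pi\Big[R+\sum_kr_k\Big]\le\Phi\Big(R+\sum_kr_k\Big)\le\Phi(R)+\sum_k\mathbb E_{\pi_k}\big[r_k+\varphi_\beta(r_k)\big].
$$

This says $G(R)\le\Phi(R)$.

*Lower bound.* Let $e_1,e_2,\dots$ be independent uniform signs, and put $\rho_0=\pi^R$. Apply Proposition 4 to $\rho_{k-1}$ to obtain a local task $x_k$, and set

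$$
\rho_k=\rho_{k-1}^{e_k},\qquad r_k=\beta\log(1+e_kx_k).
$$

We choose $\eta$ in Proposition 4 small enough that $|r_k|\le B$.

We have $r_k+\varphi_\beta(r_k)=\beta e_kx_k$, and $e_k$ is independent of $(x_k,\pi_k)$. Hence the learner's terms in (2) have mean zero.

On the support of $P^{\rho_0}$ we have $\sum_{k\le n}r_k=\beta\log(P^{\rho_n}/P^{\rho_0})$. The equality case of Proposition 2 therefore gives

$$
\mathbb E_{\rho_n}\Big[R+\sum_{k\le n}r_k\Big]=\mathbb E_{\rho_n}R+\beta\,\mathrm{KL}(P^{\rho_n}\|P^{\rho_0})=\Phi(R)-\beta I(\rho_n). \tag{4}
$$

The tables of action probabilities $\rho_n$ form a bounded martingale, so their increments tend to zero almost surely. By Proposition 4, $I(\rho_n)\to0$ almost surely. Since $I$ is bounded, the convergence also holds in mean.

With $\pi=\rho_n$, the mean of the expression in (2) thus tends to $\Phi(R)$. For each $n$, some sign sequence achieves at least the mean. Hence $G(R)\ge\Phi(R)$.

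*Uniqueness.* Let a learner attain the value. Give it the first task $r=\epsilon\mathbf 1\{s_t=s,\,s_{t+1}=s'\}$ with $|\epsilon|\le B$. Applying the lower bound to the remaining game yields

$$
\Phi(R)\ge\Phi(R+r)-\mathbb E_{\pi_1}[r+\varphi_\beta(r)]\ge\Phi(R)+\mathbb E_{\pi^R}r-\mathbb E_{\pi_1}r-O(\epsilon^2).
$$

Letting $\epsilon\to0$ from both sides proves part 3. $\square$

**Proposition 2 (Optimality Condition on Paths).** *For every policy $\pi$,*

$$
\mathbb E_\pi R+\beta I(\pi)+\beta\,\mathrm{KL}(P^\pi\|P^{\pi^R})\le\Phi(R). \tag{5}
$$

*Equality holds if $\pi$ uses only actions in the support of $\pi^R$. Consequently $\Phi(R)=\max_\pi\{\mathbb E_\pi R+\beta I(\pi)\}$. If this maximum is taken as the definition of $\Phi$, and $\pi^R$ is any maximizer, then (5) remains valid when an arbitrary task is added to $R$.*

**Proposition 3 (Effect of One Task).** *If $R$ is a Markov reward plus a task, then every task $r$ satisfies*

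$$
\Phi(R+r)-\Phi(R)\le\beta\log\mathbb E_{\pi^R}e^{r/\beta}\le\mathbb E_{\pi^R}[r+\varphi_\beta(r)].
$$

**Proposition 4 (Splitting a Policy).** *Fix $\eta\in(0,1)$. There is a function $m\ge0$ on Markov policies such that $m(\rho_n)\to0$ implies $I(\rho_n)\to0$, and with the following property. For every Markov policy $\rho$, there are a local task $x$ and Markov policies $\rho^\pm$ with the same action supports as $\rho$ such that*

$$
\rho=\tfrac12(\rho^++\rho^-),\qquad P^{\rho^\pm}=(1\pm x)P^\rho,\qquad |x|\le\eta,
$$

$$
\mathbb E_\rho x^2\ge\eta^2m(\rho),\qquad \|\rho^\pm-\rho\|_2^2\ge\eta^2m(\rho).
$$

*The average and the norm refer to tables of action probabilities.*

These propositions are proved in Appendices A.1 and A.2.

### 4.2 Regret Rates and Scheduling

If $E=0$, Proposition 2 shows that all policies have the same path law, so there is no regret. We assume $E>0$ in this subsection and in Section 5.1.

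We first remove the exponential from the statement. Take any family of tasks bounded by $1$ that contains all local tasks bounded by $1$. Let $\mathrm{Reg}^\star(V)$ be the infimum over learners of the supremum of $\mathrm{Reg}_n(\pi)$, taken over all task sequences and all $\pi$ with $\sum_{k\le n}\mathbb E_\pi r_k^2\le V$.

**Corollary 1 (Minimax Regret in Every MDP).** *For every $V>0$,*

$$
\sqrt{VE/2}-2E-\tfrac18\ \le\ \mathrm{Reg}^\star(V)\ \le\ \sqrt{2VE}+E.
$$

The leading terms differ by a factor of two, and the MDP enters only through $E$. The same potential gives a schedule for the empowerment weight.

**Corollary 2 (Scheduling).** *Suppose $|r_k|\le1$, and let $\pi_k$ maximize $\mathbb E_\pi\sum_{j<k}r_j+\sqrt{k/E}\,I(\pi)$. Then $\mathrm{Reg}_n(\pi)\le2\sqrt{nE}$ for all $n$ and $\pi$.*

Relative to the average past reward, the weight of empowerment thus decays like $1/\sqrt{kE}$. Both corollaries are proved in Appendix A.3.

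**Remark.** *A converse for every MDP needs the second moment and not merely the number of episodes. If the controllable part of an MDP is entered with probability $p$, regret scales with $p$, whereas $\sqrt{nE}$ scales with $\sqrt p$.*

### 4.3 Examples

In a deterministic MDP, (1) shows that $E$ is the logarithm of the number of state paths. A combination lock with one absorbing failure state has $E=\log(H+1)$, although the action entropy is $H\log|\mathcal A|$. Its optimal initial policy opens the lock with probability $1/(H+1)$. The maximum-entropy policy does so with probability $|\mathcal A|^{-H}$.

With noise, counting paths also fails. Suppose a binary next state equals a binary action with probability $(1+\epsilon)/2$. There are $2^H$ paths, but $E=\Theta(H\epsilon^2)$.

### 4.4 Generalization of and Relation to Existing Results

- **Entropy regularization.** If the state records the last action, then (1) is the soft Bellman equation. Theorem 1 therefore selects entropy when tasks may reward actions directly, and empowerment when they reward only outcomes.
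- **Capacity as a radius.** Capacity is a minimax KL divergence [6], and recursions like (1) describe feedback capacity [7]. Proposition 2 belongs to this line of work.
- **Skill learning.** Eysenbach, Salakhutdinov and Levine [8] use the radius property to show that skill learning gives an optimal initialization when adaptation is charged a KL cost. Our game assumes no cost of changing policy and allows every learner. Further connections among empowerment, skills and goals are studied in [9, 10].
- **Capacity bounds on regret.** The closest earlier result is by Eldowa et al. [11]. They bound regret by capacities of a policy set, including Shannon capacity under full information, and give lower bounds for particular families of policy sets. Our upper bounds use the same kind of potential argument, together with the Prod transformation of [5]. To our knowledge, the converses for every MDP are new.
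- **Optimality on each instance.** Minimax results for adversarial MDPs such as [12] concern the worst MDP of a given size. Mirror descent is nearly optimal with a suitable, generally implicit, regularizer [13]. Under a bounded-return normalization, Hedge is optimal within a factor $O(\sqrt{\log d})$ on every subset of $\{0,1\}^d$ [14]. Under our normalization, Theorem 1 identifies the exact value and an explicit optimal regularizer for arbitrary stochastic dynamics.
- **The random walk.** Its use is inspired by martingale splitting in repeated games [15] and by stochastic localization [16].

## 5 Sampled Tasks and Multi-Step Empowerment

The tasks in Section 4 depend on their predecessors. Section 5.1 shows that independent tasks are almost as hard. Section 5.2 returns to the classical definition of empowerment.

### 5.1 Transfer from Independently Sampled Tasks

A learner sees $n$ independent tasks from an unknown distribution $D$ on tasks with $|r|\le1$, and outputs a policy $\hat\pi$. For a scale $\sigma>0$, put

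$$
J(\pi)=\mathbb E_{r\sim D}\mathbb E_\pi r,\qquad \sigma_\pi^2=\mathbb E_{r\sim D}\mathbb E_\pi r^2,\qquad \bar\sigma_\pi=\frac{\sigma_\pi^2+\sigma^2}{2\sigma}.
$$

We always have $\bar\sigma_\pi\ge\max(\sigma_\pi,\sigma/2)$, and $\bar\sigma_\pi\le\sigma$ whenever $\sigma_\pi\le\sigma$. Let

$$
L=1+\lfloor\log_2\log_2(2|\mathcal A|H)\rfloor.
$$

**Theorem 2 (Empowerment Determines the Rate of Transfer).** *There is a universal $c>0$ such that the following holds in every finite MDP with $E>0$.*

1. *For all $\sigma$ and $n$, some learner satisfies, for every $D$ and $\pi$,*
$$
J(\pi)-\mathbb EJ(\hat\pi)\le\bar\sigma_\pi\sqrt{2E/n}+E/n.
$$
2. *Let $\sigma$ be sufficiently small and $n$ sufficiently large, with thresholds depending only on the MDP. For every learner, there are a distribution $D$ on local tasks and a policy $\pi$ with*
$$
J(\pi)-\mathbb EJ(\hat\pi)\ge\frac cL\,\bar\sigma_\pi\sqrt{2E/n}.
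$$

**Proof.** For part 1, run the learner of inequality (8) in Appendix A.3 with $\beta=1+\sigma\sqrt{n/(2E)}$. Output the uniform mixture of its $n$ policies and take expectations.

Part 2 uses Proposition 5 below, with its functions $f_1,\dots,f_K$ and its constant $\lambda$. We hide independent signs in tasks that the learner is unlikely to see, as in classical PAC lower bounds [17].

*The distribution.* Let $\ell=\lceil4n/(\lambda K)\rceil$, $N=K\ell$ and $\kappa=n/N$. For large $n$ we have $\lambda/5\le\kappa\le\lambda/4$. Let $h_1,\dots,h_N$ consist of $\ell$ copies of each $f_i/\sqrt\ell$, and put

$$
F=\sum_jh_j^2=\sum_if_i^2,\qquad b=\sigma\sqrt{N/(2\lambda E)}.
$$

Take $n$ large enough that $|h_j|\le\kappa\le1$ for all $j$. For $e\in\{\pm1\}^N$, let $D_e$ draw $j$ uniformly and return the local task $b(e_jh_j-h_j^2)$. This task is bounded by $2\sigma\sqrt{K/(2\lambda E)}\max_i\|f_i\|_\infty$, which is at most $1$ for small $\sigma$. Under $D_e$,

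$$
\frac NbJ(\pi)=\mathbb E_\pi\Big[\sum_je_jh_j-F\Big],\qquad \sigma_\pi^2\le\frac{4b^2}{N}\mathbb E_\pi F.
$$

*The competing policy.* Draw $e$ uniformly, and let $\pi_e$ maximize $\mathbb E_\pi[\sum_je_jh_j-2F]$. This maximum is a fixed Lipschitz function of $K$ independent normalized sums of signs. These sums have unit variance, so the central limit theorem gives convergence of expectations. By Proposition 5, for large $n$,

$$
\mathbb E_e\Big[\frac NbJ(\pi_e)-\mathbb E_{\pi_e}F\Big]\ge\tfrac34\lambda E. \tag{6}
$$

*The learner.* Let $T$ be the set of sampled indices, and let $W=\sum_{j\in T}e_jh_j-F$. The unseen signs are independent of $\hat\pi$ given $T$, so

$$
\mathbb E\Big[\frac NbJ(\hat\pi)\Big]=\mathbb E\,\mathbb E_{\hat\pi}W.
$$

Fix a path, and average first over the signs and then over the sampled indices. Using $\cosh y\le e^{y^2/2}$, and $e^y\le1+2y$ on $[0,1]$, we get

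$$
\mathbb Ee^{W/\kappa}\le e^{-F/\kappa}\,\mathbb E\exp\Big(\sum_{j\in T}\frac{h_j^2}{2\kappa^2}\Big)\le e^{-F/\kappa}\Big(1+\frac F{N\kappa^2}\Big)^n\le1.
$$

Let $Q=P^{\pi^0}$ be the path law of the empowered policy for $R=0$. Proposition 2 gives $\mathrm{KL}(P^{\hat\pi}\|Q)\le E$. The Gibbs variational inequality and Jensen's inequality then give

$$
\mathbb E\,\mathbb E_{\hat\pi}W\le\kappa\big(E+\log\mathbb E_Q\mathbb Ee^{W/\kappa}\big)\le\tfrac14\lambda E. \tag{7}
$$

By (6) and (7), some $e$ satisfies

$$
J(\pi_e)-\mathbb EJ(\hat\pi)\ge\frac bN\Big(\mathbb E_{\pi_e}F+\frac{\lambda E}2\Big)\ge\frac{\sigma_{\pi_e}^2+\sigma^2}{4b}\ge\frac{\lambda}{2\sqrt5}\,\bar\sigma_{\pi_e}\sqrt{\frac{2E}n}.\qquad\square
$$

**Proposition 5 (Independent Rewards Detect Empowerment).** *There is a universal $c_1\in(0,1]$ such that, with $\lambda=c_1/L$, every MDP has local tasks $f_1,\dots,f_K$ satisfying*

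$$
\mathbb E_g\max_\pi\mathbb E_\pi\sum_i(g_if_i-2f_i^2)\ge\lambda E,
$$

*where the $g_i$ are independent standard Gaussians.*

The proof is in Appendix A.4.

### 5.2 No Bellman Principle for Multi-Step Empowerment

Let $E^{\rm open}$ be the capacity of the channel from action sequences to $s_H$, as in [1]. Let $E^{\rm closed}\ge E^{\rm open}$ be the capacity of the channel from deterministic policies to $s_H$, as in skill learning [18].

Regard each deterministic policy as one action of a horizon-one MDP. Theorem 1 and Corollary 1 then show that $E^{\rm closed}$ governs regret for tasks depending only on $s_H$. Unlike $E$, this quantity is intractable.

**Theorem 3 (Hardness of Multi-Step Empowerment).** *For every fixed $\epsilon\in(0,1)$, it is NP-hard to distinguish explicitly given MDPs with $E^{\rm open}\ge1/\epsilon$ from those with $E^{\rm closed}\le\epsilon$.*

**Proof.** A Label Cover instance is a bipartite graph with a map $\psi_{uw}:\Sigma\to\Sigma$ on each edge. A labeling satisfies the edge $(u,w)$ if $\psi_{uw}$ sends the label of $u$ to the label of $w$. For every $\delta>0$, there is a constant alphabet $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\delta$ fraction of the edges [19, 20].

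Put $M=\lceil e^{1/\epsilon}\rceil$ and $\delta=\epsilon/M$, and number the left vertices $1,\dots,U$. The MDP runs as follows.

1. It draws and stores the left endpoint $u$ of a uniform edge.
2. During each of the next $U$ steps, the action names a label. The state stores the label $\alpha$ named at the $u$-th of these steps.
3. The last action names $z\in\mathbb Z_M$. The environment draws a uniform edge $(u,w)$ at $u$ and a uniform function $h:\Sigma\to\mathbb Z_M$. The final state is $(w,h,h(y)+z)$, where $y=\psi_{uw}(\alpha)$.

This MDP has polynomial size.

Suppose the instance is satisfiable. Name the labels of a satisfying assignment, so that $y$ is determined by $w$. The $M$ choices of $z$ then give final laws with disjoint supports. Hence $E^{\rm open}\ge\log M\ge1/\epsilon$.

In the other case, fix any policy, and let $d$ be its final law. Let $q$ have the same law of $(w,h)$ and an independent uniform last coordinate. The law $q$ does not depend on the policy.

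Let $(y',z')$ be a conditionally independent copy of $(y,z)$ given $w$. Then $\Pr(y=y')$ is the expected fraction of edges satisfied by a randomized labeling, so it is at most $\delta$. Since $h$ is independent of these variables,

$$
\mathrm{KL}(d\|q)\le\chi^2(d\|q)=M\Pr\big(h(y)+z=h(y')+z'\big)-1\le M\delta=\epsilon.
$$

For any $q$, capacity is at most $\max_d\mathrm{KL}(d\|q)$. Thus $E^{\rm closed}\le\epsilon$. $\square$

## 6 Conclusion

The empowered Bellman equation can be derived from reward maximization alone. It solves a regret game in every finite MDP and determines the optimal initial behavior. Its reward-free value also gives the rate of transfer from sampled tasks, up to a doubly logarithmic factor. Theorem 3 shows that replacing multi-step empowerment by its cumulative one-step version avoids a real computational obstacle.

Our learners know the dynamics and see each task in full after the episode. The lower bounds persist under weaker feedback, but the upper bounds do not show that empowerment explores efficiently when dynamics and rewards must be discovered. That question remains open here, as does the necessity of the factor $L$ in Theorem 2.

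## A Theoretical Analysis

### A.1 Proofs of Propositions 2 and 3

**Proof of Proposition 2.** Let $q_t(\cdot|s)$ be the state transition law under $\pi^R$. Apply Proposition 1 at $(s_t,a_t)$, take expectations under $\pi$, and sum over $t$. The values telescope, leaving

$$
\mathbb E_\pi R+\beta\sum_t\mathbb E_\pi\log\frac{P_t(s_{t+1}|s_t,a_t)}{q_t(s_{t+1}|s_t)}\le V_0(s_0).
$$

Equality holds under the stated support condition.

Multiply and divide each ratio by $P^\pi(s_{t+1}|s_0,\dots,s_t)$. The sum becomes $I(\pi)+\mathrm{KL}(P^\pi\|P^{\pi^R})$, which proves (5). Taking $\pi=\pi^R$ gives the formula for $\Phi$. It also follows from (5) that all maximizers have the same path law.

For a reward that includes an arbitrary task, apply this argument to the MDP whose state is the prefix $(s_0,\dots,s_t)$. The task is a Markov reward there, and the policies, path laws and $I$ are unchanged. $\square$

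**Proof of Proposition 3.** By (5),

$$
\Phi(R+r)-\Phi(R)\le\sup_\pi\big\{\mathbb E_\pi r-\beta\,\mathrm{KL}(P^\pi\|P^{\pi^R})\big\}.
$$

The Gibbs variational inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ gives the first claim. The inequality $\log y\le y-1$ gives the second. $\square$

### A.2 Proof of Proposition 4

Define

$$
m(\rho)=\max_{t,\,s,\,a\ne a'}d_t^\rho(s)\,\min\{\rho_t(a|s),\rho_t(a'|s)\}^2\,\|P_t(\cdot|s,a)-P_t(\cdot|s,a')\|_2^2.
$$

If $m(\rho)=0$, then at each reached site all actions in use have the same transition law, so $I(\rho)=0$. Both $m$ and $I$ are continuous on the compact set of Markov policies. Hence $m(\rho_n)\to0$ implies $I(\rho_n)\to0$.

Choose a maximizing tuple $(t,s,a,a')$, and set $\delta=\eta\min\{\rho_t(a|s),\rho_t(a'|s)\}$. Obtain $\rho^\pm$ by moving probability $\pm\delta$ from $a'$ to $a$ at this site. The supports are unchanged because $\eta<1$.

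Let $q$ be the transition law of $\rho$ at the site, and put

$$
x(\tau)=\mathbf 1\{s_t=s\}\;\delta\,\frac{P_t(s_{t+1}|s,a)-P_t(s_{t+1}|s,a')}{q(s_{t+1})},
$$

with $x=0$ where $q$ vanishes. Only this one transition law changes, so $P^{\rho^\pm}=(1\pm x)P^\rho$. The remaining claims follow directly:

- Since $q\ge(\delta/\eta)\big(P_t(\cdot|s,a)+P_t(\cdot|s,a')\big)$, we have $|x|\le\eta$.
- Since $q\le1$, we have $\mathbb E_\rho x^2\ge\eta^2m(\rho)$.
- Two distributions have squared Euclidean distance at most $2$, so $\|\rho^\pm-\rho\|_2^2=2\delta^2\ge\eta^2m(\rho)$. $\square$

### A.3 Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** For $\beta>1$ and $|r|\le1$, put $\tilde r=\beta\log(1+r/\beta)$. Then $\tilde r+\varphi_\beta(\tilde r)=r$, and

$$
\frac{r^2}{2(\beta+1)}\le r-\tilde r=\int_0^r\frac{y\,dy}{\beta+y}\le\frac{r^2}{2(\beta-1)}.
$$

*Upper bound.* Give the transformed tasks $\tilde r_k$ to the learner of Theorem 1 with $R=0$. For every $\pi$, this yields

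$$
\mathrm{Reg}_n(\pi)\le\beta E+\frac{\sum_k\mathbb E_\pi r_k^2}{2(\beta-1)}. \tag{8}
$$

Choose $\beta=1+\sqrt{V/(2E)}$.

*Lower bound.* The claim is trivial if $V\le2E$. Otherwise set $\beta=\sqrt{V/(2E)}$ and $\eta=1/\beta$. Run the splitting process from $\rho_0=\pi^0$ with tasks $r_k=\beta e_kx_k$, which are bounded by $1$. This time, choose each sign so that $\mathbb E_{\pi_k}r_k\le0$.

Put $v_n=\sum_{k\le n}\mathbb E_{\rho_n}r_k^2$. Equation (4) holds for every sign sequence. Applying it to the tasks $\tilde r_k$ gives

$$
\mathrm{Reg}_n(\rho_n)\ge\beta\big(E-I(\rho_n)\big)+\frac{v_n}{2(\beta+1)}. \tag{9}
$$

Suppose first that $v_n\le V<v_{n+1}$ for some $n$. Since $P^{\rho_{n+1}}\le(1+1/\beta)P^{\rho_n}$, we have $v_{n+1}\le(1+1/\beta)v_n+1$. Hence

$$
\mathrm{Reg}_n(\rho_n)\ge\frac{(V-1)\beta}{2(\beta+1)^2}\ge\beta E-2E-\tfrac18.
$$

Suppose instead that $v_n\le V$ for all $n$. We claim that $\liminf_n m(\rho_n)=0$. Otherwise $\mathbb E_{\rho_n}r_{n+1}^2\ge m(\rho_n)$ is eventually bounded away from zero. There are finitely many paths, so some path $\tau$ and some $\zeta>0$ satisfy

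$$
P^{\rho_n}(\tau)\,r_{n+1}(\tau)^2\ge\zeta
$$

for infinitely many $n$. Both factors are at most $1$, so each is at least $\zeta$. Along these indices, $v_n\ge\zeta\sum_{k\le n}r_k(\tau)^2\to\infty$, a contradiction.

Thus $I(\rho_n)\to0$ along a subsequence, and (9) shows that the supremum of the regret is at least $\beta E$. Since $\beta E=\sqrt{VE/2}$, both cases give the claim. $\square$

**Proof of Corollary 2.** Write $\Phi_\beta$ to show the weight, and put $\beta_k=\sqrt{k/E}$ and $S_k=\sum_{j\le k}r_j$. Proposition 3 and Hoeffding's lemma give

$$
\Phi_{\beta_k}(S_k)\le\Phi_{\beta_k}(S_{k-1})+\mathbb E_{\pi_k}r_k+\frac1{2\beta_k}.
$$

Because $I\le E$, we also have $\Phi_{\beta_k}\le\Phi_{\beta_{k-1}}+(\beta_k-\beta_{k-1})E$. Summing gives

$$
\mathrm{Reg}_n(\pi)\le\beta_nE+\sum_{k\le n}\frac1{2\beta_k}\le2\sqrt{nE}.\qquad\square
$$

### A.4 Proof of Proposition 5

Use (1) with $R=0$ and $\beta=1$, and write $d_t=d_t^{\pi^0}$. At a site $(t,s)$, abbreviate $p=\pi^0_t(\cdot|s)$, $P_a=P_t(\cdot|s,a)$ and $q=q_p$.

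*Step 1: discarding rare actions.* Call $a$ *heavy* if $p(a)\ge1/(2|\mathcal A|H)$, and set

$$
I'_{t,s}=\sum_{a\text{ heavy}}p(a)\,\mathrm{KL}(P_a\|q).
$$

Proposition 1 gives $\mathrm{KL}(P_a\|q)\le V_t(s)$. The quantity $\sum_sd_t(s)V_t(s)$ is nonincreasing in $t$, so it is at most $E$. The actions that are not heavy have total probability at most $1/(2H)$ at each site, so they contribute at most $E/2$ to $I(\pi^0)$. Therefore

$$
\sum_{t,s}d_t(s)I'_{t,s}\ge E/2. \tag{10}
$$

*Step 2: choosing a scale at each site.* Let $u=P_a(y)/q(y)-1$, and let $\bar{\mathbb E}$ denote expectation over independent $a\sim p$ and $y\sim q$. For each $a$ in the support of $p$, the mean of $u$ over $y$ is zero. Hence

$$
I'_{t,s}=\bar{\mathbb E}\big[\mathbf 1\{a\text{ heavy}\}\,\xi(u)\big],\qquad \xi(u)=(1+u)\log(1+u)-u.
$$

Heavy actions have $u\le2|\mathcal A|H$. Let $M_k=2^{2^k}$ for $0\le k<L$. For each $u\in[-1,2|\mathcal A|H]$, some $k<L$ satisfies

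$$
\xi(u)\le6\log M_k\cdot\frac{u^2}{M_k+u}.
$$

Indeed, for $u\le2$ take $k=0$ and use $\xi(u)\le u^2$. For $u>2$ choose $k$ with $M_k\le u<M_k^2$, and use $\xi(u)\le u\log(1+u)\le3u\log M_k$.

It follows that some $M\in\{M_0,\dots,M_{L-1}\}$ satisfies

$$
\log M\cdot\bar{\mathbb E}\frac{u^2}{M+u}\ge\frac{I'_{t,s}}{6L}. \tag{11}
$$

*Step 3: a random list of actions.* Draw $a_1,\dots,a_M$ independently from $p$, and define

$$
w_i(y)=\frac{P_{a_i}(y)}{\sum_jP_{a_j}(y)}-\frac1M,
$$

with $w_i(y)=0$ if the denominator vanishes. Then $\sum_iw_i=0$.

Let $Z$ be uniform on $\{1,\dots,M\}$, and let $Y\sim P_{a_Z}$. Given the list and $Y$, the probability that $Z=i$ is $w_i(Y)+1/M$. Consequently

$$
\Gamma:=\mathbb E\,w_Z(Y)=\mathbb E\sum_iw_i(Y)^2.
$$

Given $(Z,a_Z,Y)$, every other $P_{a_j}(Y)$ has mean $q(Y)$. Jensen's inequality and $\bar{\mathbb E}u=0$ therefore give

$$
\Gamma\ge\bar{\mathbb E}\frac{(1+u)^2}{M+u}-\frac1M=\Big(\frac{M-1}M\Big)^2\bar{\mathbb E}\frac{u^2}{M+u}\ge\frac14\,\bar{\mathbb E}\frac{u^2}{M+u}. \tag{12}
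$$

*Step 4: the rewards.* Draw independent standard Gaussians $g_1,\dots,g_M$, and realize $Z$ as $\arg\max_ig_i$. Let $\mu=\mathbb E\max_ig_i$. It is standard that $\mu^2\ge c_0\log M$ for a universal $c_0\in(0,1]$.

Given $Z$, the mean of $g_Z$ is $\mu$, and every other $g_i$ has mean $-\mu/(M-1)$. With $f_i=\mu w_i/4$, inequalities (11) and (12) give

$$
\mathbb E\sum_i\big(g_if_i(Y)-2f_i(Y)^2\big)=\Big(\frac{\mu^2}4\cdot\frac M{M-1}-\frac{\mu^2}8\Big)\Gamma\ge\frac{c_0\,I'_{t,s}}{192L}. \tag{13}
$$

*Step 5: combining the sites.* Make this construction independently at every site, and regard each $f_i$ as a local task there. Consider the policy that plays $a_Z$ at each site.

Its actions are independent across sites and have the laws prescribed by $\pi^0$. Its probability of reaching $(t,s)$ depends only on earlier sites. That probability is therefore independent of the construction at $(t,s)$, and has mean $d_t(s)$.

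Summing (13) with these weights and using (10) gives an expected value of at least $c_0E/(384L)$. Some realization of the action lists achieves at least this average. Fixing those lists proves the proposition with $c_1=c_0/384$. $\square$
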